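# A Tight Logarithmic Gain from Random Placement of Dispersed Outliers in Robust Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—The AROSI algorithm of Liu, Cosman and Rao alternates ℓ₁ regression with the removal of large residuals. If ℓ₁ regression on an $m\times n$ design corrects any $q$ outliers, their analysis permits $2q-1$ deleted rows and, for suitably separated magnitudes, $1.5q$ outliers. For worst-case positions these numbers can be improved only by constant factors. We show that for random positions the correct order is $q\log(m/q)$. First, for $q\ge3$ and large $m/q$, every such design keeps full column rank, stably and with high probability, after this order of random deletions. Second, suppose that the leverage constant satisfies $c_q(A)\ge\frac12+\gamma$. Then AROSI with a halving threshold corrects $Lq$ randomly placed outliers with probability $1-\varepsilon$, provided that $m/q\ge C(\gamma,\varepsilon)\exp(110L)$, that $q\ge1/\kappa$, and that no octave contains more than $\kappa q$ outlier magnitudes. Here $\kappa>0$ depends only on $L,\gamma,\varepsilon$. Recovery is exact without dense noise and stable with it. Finally, we give designs on which no decoder can improve the logarithm, dispense with random positions, or dispense with dispersed magnitudes.**

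***Index Terms*—AROSI, breakdown point, leverage constants, null space property, random erasures, robust linear regression.**

## I. Introduction

Consider estimating $x\in\mathbb R^n$ from

$$y=Ax+e+\eta, \tag{1}$$

where the known design $A\in\mathbb R^{m\times n}$ has full column rank, $e$ is a sparse vector of outliers, and $\eta$ is dense noise. When $\eta=0$, the ℓ₁ estimator $\arg\min_g\|y-Ag\|_1$ corrects every pattern of $q$ outliers exactly when $q\le\mathbf m(A)$, a number determined by the leverage constants of $A$ [2], [3].

Liu, Cosman and Rao [1] introduced AROSI, which repeats the ℓ₁ fit on the rows whose current residuals are small. Their analysis rests on a deletion property. Removing $t\le2\mathbf m(A)-1$ rows preserves the column rank and lowers $\mathbf m(A)$ by at most $\lceil t/2\rceil$ [1, Theorem 2]. An outlier that has been located therefore costs half as much as a hidden one. This lets AROSI handle $\lfloor1.5\,\mathbf m(A)\rfloor$ outliers when the large ones dominate the rest [1, Theorem 7 and Remark 2].

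For worst-case positions there is little room left, since a design with $\mathbf m(A)=q$ can have a column supported on $2q+1$ rows. However, the simulations in [1] place the outliers at random. We ask how far the deletion property and the recovery guarantee extend for random positions, when nothing is known about $A$ except its leverage constant of order $q$. The answer in both cases is order $q\log(m/q)$. For recovery, this holds under a margin on the leverage constant, a dispersion condition on the magnitudes, and a mild lower bound on $q$.

Earlier results that go beyond $\mathbf m(A)$ by exploiting randomness use more information about the matrix. For Gaussian matrices the ℓ₁ thresholds are well understood [4], [5], and reweighting improves the random-support threshold for certain amplitude distributions [6]. For deterministic dictionaries, random sets of columns are well conditioned under coherence and spectral norm assumptions [7]. Decaying magnitudes are known to help iterative support detection [8] and orthogonal matching pursuit [9]. Those analyses assume a truncated null space property or a restricted isometry property that already covers supports of the size to be recovered. Under the ordinary null space property, iterative ℓ₁ methods are known to retain the guarantee of plain ℓ₁ minimization [10]. We know of no earlier result that passes from a null space property of order $q$ alone to an unbounded multiple of $q$.

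Several ingredients are borrowed. Geometrically decreasing thresholds appear in Wang and Yin [8], and our Theorem 2 establishes a restricted form of their truncated null space property. Lemma 1 adapts the volume argument behind the bounds on neighborly polytopes [11] and Gelfand widths [12]. Lemma 2 splits a random vector into a nearly disjoint part and a bounded part, in the tradition of Kadec and Pełczyński [13]. Our examples use expander matrices [14], [15] and a finite-precision counting argument of the kind found in [16].

Section II describes the algorithm. Section III gives the guarantees and Section IV the matching examples. Section V concludes, and the longer proofs are in the appendices.

*Notation:* We write $[m]=\{1,\dots,m\}$ and $V=\{Ag:g\in\mathbb R^n\}$. For $S\subseteq[m]$, $A_S$ consists of the rows indexed by $S$. The vector $v_S$ is the restriction of $v$ to $S$, extended by zeros when needed. A *random $t$-set* is a uniformly distributed $t$-element subset of $[m]$. Logarithms are natural unless a base is shown.

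## II. AROSI With a Halving Threshold

Table I gives the procedure. Its two steps are those of [1]. The difference is that the threshold, which is fixed in [1], is halved until it reaches a floor $\alpha_*$. Our results hold for every choice of minimizer in Step 1.

**TABLE I. AROSI with a halving threshold**

> **Input:** $y$, $A$, $\alpha_0>0$, and $\alpha_*\in[0,\alpha_0]$.
>
> **Initialization:** $S_0=[m]$. Put $\alpha_k=\max(2^{-k}\alpha_0,\alpha_*)$.
>
> **For** $k=0,1,2,\dots$
>
> Step 1: choose $x^{(k+1)}\in\arg\min_g\|y_{S_k}-A_{S_k}g\|_1$.
>
> Step 2: set $S_{k+1}=\{i\in[m]:|(y-Ax^{(k+1)})_i|\le\alpha_{k+1}\}$.

In place of the gap between large and moderate outliers assumed in [1], we use the following condition.

*Definition 1:* A vector $e$ is *$w$-dispersed* if, for every $a>0$, at most $w$ of the magnitudes $|e_i|$ lie in the octave $(a,2a]$.

## III. Theoretical Analysis

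We prove three facts about a random set $T$ of up to $Lq$ rows, where $L$ can be of order $\log(m/q)$.

1. The rows outside $T$ determine $x$ stably, even after some further adversarial deletions (Theorem 1).
2. An ℓ₁ fit on the remaining rows tolerates a small number of outliers of $T$ that were left in (Theorem 2).
3. AROSI corrects every sufficiently dispersed outlier vector supported in $T$ (Theorem 3).

*Definition 2 (from [2]):* The leverage constants of $A$ are

$$c_q(A)=\min_{|H|=q}\ \min_{0\ne v\in V}\frac{\|v_{H^c}\|_1}{\|v\|_1},$$

and $\mathbf m(A)$ is the largest $q$ with $c_q(A)>\frac12$.

We use these quantities only through the inequality

$$\|v_H\|_1\le\rho\,\|v_{H^c}\|_1\qquad\text{for all }v\in V,\ |H|\le q. \tag{2}$$

It holds with $\rho=1$ if $\mathbf m(A)\ge q$, and with $\rho=1-2\gamma$ if $c_q(A)\ge\frac12+\gamma$.

### A. Deleting Random Rows

*Theorem 1:* Let $\mathbf m(A)\ge q\ge3$, $L\ge1$ and $m\ge\exp(110L)\,q$. Let $T$ be a random $t$-set with $t\le Lq$. With probability at least $1-(q/m)^{q/20}$,

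$$\|v\|_1\le324L\,\|v_{(T\cup\Phi)^c}\|_1\qquad\text{for all }v\in V\text{ and all }\Phi\subseteq[m]\text{ with }|\Phi|\le q/20. \tag{3}$$

In particular, $A_{(T\cup\Phi)^c}$ then has full column rank for every such $\Phi$.

Appendix A contains the proof. No margin on $c_q(A)$ is needed. For large $m/q$ one may take $L=\frac1{110}\log(m/q)$.

*Remark 1:* The other assertion of [1, Theorem 2], on the decrease of $\mathbf m(A)$, gains nothing from randomness. Let $A$ be the single column $(m-2q,1,\dots,1)^T$ with $m>2q+1$. Delete $t\le2q$ of the unit entries. The $j\ge1$ largest remaining entries carry less than half of the total exactly when $m-2q+j-1<m-t-j$. Thus $\mathbf m(A)=q$, and a random $t$-set gives $\mathbf m(A_{T^c})=q-\lceil t/2\rceil$ with probability at least $1-t/m$. For this reason, the next theorem protects only against outliers that lie in the random set.

### B. Tolerance to Unidentified Outliers and False Alarms

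Fix $L\ge1$, $\gamma\in(0,\frac14]$ and $\varepsilon\in(0,1)$, and define

$$b=\Big\lceil\log_2\frac{700L}{\gamma\varepsilon}\Big\rceil,\quad B=2^b,\quad J=\lceil2/\gamma\rceil,\quad\delta=B^{-3(22b)^J},\quad\kappa=\frac{\delta}{2b}. \tag{4}$$

None of these depends on $A$, $m$, $n$ or $q$. For fixed $\gamma$ and $\varepsilon$,

$$\log(1/\kappa)=O\big((\log2L)^{J+1}\big). \tag{5}$$

The assumptions for the rest of this section are

$$c_q(A)\ge\tfrac12+\gamma,\qquad q\ge1/\kappa,\qquad m/q\ge\max\{\exp(110L),\,1/\kappa\}. \tag{6}$$

By (5), the last one follows from $m/q\ge C(\gamma,\varepsilon)\exp(110L)$ for a suitable constant.

*Theorem 2:* Assume (6), and let $T$ be a random $t$-set with $t\le Lq$. With probability at least $1-\varepsilon$, the set $T$ satisfies (3) and also

$$\|v_M\|_1\le(1-\gamma)\,\|v_{(T\cup\Phi)^c}\|_1 \tag{7}$$

for all $v\in V$, all $M\subseteq T$ and all $\Phi\subseteq[m]$ with $|M|,|\Phi|\le\delta q$.

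Appendices B and C contain the proof. In the application, $M$ holds unidentified outliers and $\Phi$ holds false alarms. Both depend on the data, so (7) must hold for all of them at once.

The idea is to add many violations of (7) with random signs. If their spread-out parts share a small support, those parts cancel. If their sets $M$ rarely overlap, the mass on those sets survives. The sum then contradicts (2). A nested resampling of $T$ produces violations with both properties.

### C. Recovery by AROSI

*Theorem 3:* Assume (6), and let $T$ be a random $t$-set with $t\le Lq$. With probability at least $1-\varepsilon$, the following holds simultaneously for all $x$, all $\kappa q$-dispersed $e$ supported in $T$, and all $\eta$ and $\nu\ge\|\eta\|_1$. Run Table I on (1) with $\alpha_*=6B\nu/(\delta q)$ and any positive $\alpha_0\ge\max(\|e\|_\infty,\alpha_*)$.

a) If $\nu=0$, then $x^{(k+1)}=x$ for every $k$ such that $2^{-k}\alpha_0\le\min\{|e_i|:e_i\ne0\}$.

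b) If $\nu>0$, then $\|A(x^{(k+1)}-x)\|_1\le972L\nu/\gamma$ for every $k\ge\log_2(\alpha_0/\alpha_*)$.

*Proof:* Fix $T$ satisfying (3) and (7). Put $\Lambda=324L$, and note that $\Lambda/\gamma\le B/2$ and $b\ge12$. Define the false alarms and the large unidentified outliers by

$$\Phi_k=S_k^c\setminus T,\qquad N_k=\{i\in S_k:|e_i|>2\alpha_k\}.$$

We show by induction that $|\Phi_k|,|N_k|\le\delta q/2$. Both sets are empty for $k=0$.

Assume the claim for $k$, and let $M=\{i\in S_k:|e_i|>2\alpha_k/B\}\subseteq T$. The interval $(2\alpha_k/B,2\alpha_k]$ consists of $b$ octaves, so $|M|\le|N_k|+b\kappa q\le\delta q$. Let $\tau_k$ be the sum of those $|e_i|$ that are at most $2\alpha_k/B$. Summing over octaves gives

$$\tau_k\le4\kappa q\,\alpha_k/B. \tag{8}$$

Put $v=A(x^{(k+1)}-x)$ and $r=\|v_{S_k\setminus T}\|_1$, and note that $S_k\setminus T=(T\cup\Phi_k)^c$. Optimality in Step 1 gives the middle inequality in

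$$r+\|e_M\|_1-\|v_M\|_1\le\|(e-v)_{S_k}\|_1\le\|e_{S_k}\|_1+2\nu\le\|e_M\|_1+\tau_k+2\nu.$$

By (7), $\|v_M\|_1\le(1-\gamma)r$. Hence $\gamma r\le\tau_k+2\nu$, and (3) yields

$$\|v\|_1\le(\Lambda/\gamma)(\tau_k+2\nu). \tag{9}$$

The new residual is $e+\eta-v$. Every $i\in\Phi_{k+1}\cup N_{k+1}$ therefore has $|\eta_i-v_i|>\alpha_{k+1}$. Using (8), (9) and $\alpha_{k+1}\ge\max(\alpha_k/2,\alpha_*)$, we obtain

$$|\Phi_{k+1}\cup N_{k+1}|\le\frac{(B/2)(\tau_k+3\nu)}{\alpha_{k+1}}\le4\kappa q+\frac{\delta q}4\le\frac{\delta q}2.$$

This completes the induction, so (9) holds for every $k$.

In case a), $\tau_k=0$, so $v=0$. In case b), $\alpha_k=\alpha_*$, so (8) gives $\tau_k\le12\nu/b\le\nu$, and (9) gives $\|v\|_1\le3\Lambda\nu/\gamma$. ∎

*Remark 2:* Only the positions are random. The signs and magnitudes may be chosen by an adversary who has seen $A$ and $T$. Moreover, for fixed $L,\gamma,\varepsilon$, the required ratio between the largest and smallest outlier does not grow with the size of the problem. For example, let the magnitudes be independent and log-uniform on $[1,2^{\lceil8L/\kappa\rceil}]$. Each interval $(2^j,2^{j+1}]$ receives at most $\kappa q/8$ of them in expectation, and an octave meets at most two such intervals. So $e$ is $\kappa q$-dispersed with probability tending to one as $q\to\infty$.

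*Remark 3:* A valid $\alpha_0$ can be computed from the data. The first fit $x^{(1)}$ does not depend on $\alpha_0$, and applying (3) to $A(x^{(1)}-x)$ gives $\|e\|_1\le325L(\|y-Ax^{(1)}\|_1+\nu)$.

Taking $L$ as large as (6) permits gives the logarithmic gain.

*Corollary 1:* There is $C=C(\gamma,\varepsilon)$ with the following property. Put $Z=\exp\big((\log\log(m/q))^C\big)$. If $c_q(A)\ge\frac12+\gamma$, $m\ge Cq$ and $q\ge Z$, then Theorem 3 applies with $L=\frac1{110}\log(m/q)$. It covers all $(q/Z)$-dispersed outlier vectors on a random set of $\lfloor\frac q{110}\log(m/q)\rfloor$ rows.

*Proof:* For $C$ large enough, $L\ge1$, and (5) gives $1/\kappa\le\min(Z,m/q)$. Hence (6) holds. ∎

If the design has redundancy $m-n=O(q\log(m/q))$, which is the smallest possible order [11], [12], then Corollary 1 corrects a number of outliers proportional to $m-n$.

## IV. Limits of Improvement

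A *decoder* is any map from $y$ to an estimate of $x$. It may depend on $A$ and has unlimited computing power. It *corrects* $e$ if it returns $x$ on input $Ax+e$ for every $x$.

*Theorem 4:* There is an absolute constant $C$ such that, for all $q\ge1$ and $m\ge Cq$, there are $m$-row designs $A$ and $A'$ with $c_q(A),c_q(A')\ge\frac34$ and the following properties.

a) *The logarithm is optimal.* For every $T$ with $|T|>Cq\log(m/q)$, the matrix $A_{T^c}$ is rank deficient. No decoder for $A$ corrects all $1$-dispersed vectors with support $T$, even if it is told $T$.

b) *Dispersion is necessary.* Let $t=Lq$ be an integer with $C\le L\le\sqrt{m/q}$, and let $h$ be an integer with $1\le h\le L/C$. To each $t$-set $T$ assign any vector $e(T)$ with support $T$ and nonzero entries in $\{1,2,4,\dots,2^{h-1}\}$. Every decoder for $A$ corrects $e(T)$ for at most a fraction $(q/m)^{t/4}$ of the sets $T$.

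c) *Random positions are necessary.* The conclusions of a) hold for $A'$ and one particular set $T$ of $4q$ rows.

Appendix D contains the proof.

*Remark 4:* Part a) matches Theorem 1 and Corollary 1 up to a constant factor. Part b) with $h=1$ shows that for outliers of equal magnitude, the leverage constant $c_q$ guarantees only $O(q)$ corrections, even with random positions. With $h=\lfloor L/C\rfloor$ and the $h$ values used equally often up to rounding, the vectors $e(T)$ are $O(q)$-dispersed. So $\kappa$ in Theorem 3 cannot be replaced by a large absolute constant, and the range of the magnitudes must grow at least exponentially in $L$.

## V. Conclusion

For random positions, a leverage condition of order $q$ controls order $q\log(m/q)$ deleted rows, and in general no more. With a margin on the leverage constant, dispersed magnitudes, and $q$ not too small, AROSI with a halving threshold corrects the same order of outliers. No decoder can guarantee a higher order over this class of designs.

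The results concern orders of growth, and our constants are far too large to describe problems of the size simulated in [1]. The amount of dispersion needed is also not settled. Theorem 3 allows $q\exp(-(\log 2L)^{O(1)})$ outliers per octave for fixed $\gamma$ and $\varepsilon$, while Theorem 4 rules out a large constant times $q$.

## Appendices

### A. Proof of Theorem 1

Put $s=\lfloor q/3\rfloor$, so that $s\ge q/5$. Define the seminorm $\|z\|_V=\min_{v\in V}\|z-v\|_1$. If $z$ has support $H$ with $|H|\le q$, then (2) gives $\|z-v\|_1\ge\|z\|_1-\|v_H\|_1+\|v_{H^c}\|_1\ge\|z\|_1$. Hence

$$\|z\|_V=\|z\|_1\qquad\text{whenever }\|z\|_0\le q. \tag{10}$$

Call an $s$-set $P$ *tied to* a set $D$ if there are vectors $z$ and $w$ such that

- $z$ has support $P$, with $1\le|z_i|\le3$ on $P$;
- $w$ is supported in $D$;
- $\|z-w\|_V\le s/16$.

Let $W=(12m/s)^{s/4}$. By the standard binomial estimate, $[m]$ has at most $W$ subsets of size at most $s/4$.

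*Lemma 1:* At most $99^{|D|}\,2^s\,W$ sets are tied to a given $D$.

*Proof:* Choose a pair $(z,w)$ for each tied set. Then $\|w\|_V\le49s/16$. Modulo the kernel of the seminorm, the vectors supported in $D$ form a normed space of dimension at most $|D|$. By the volume bound, its ball of radius $49s/16$ is covered by at most $(1+2\cdot49)^{|D|}$ balls of radius $s/16$.

Suppose that $P$ and $P'$ have vectors $w,w'$ in the same small ball. Then $\|z-z'\|_V\le s/4$. Since $2s\le q$, (10) gives $\|z-z'\|_1\le s/4$, and so $|P\setminus P'|\le s/4$. For fixed $P'$, there are at most $2^s$ choices of $P\cap P'$ and at most $W$ choices of $P\setminus P'$. ∎

Call $T$ *bad* if some $s$-set $P\subseteq T$ is tied to $(T\setminus P)\cup\Phi$ for some $\Phi$ with $|\Phi|\le s/4$.

*a) Bad sets are rare.* There are none if $t<s$. Otherwise, count them by choosing $T\setminus P$, then $\Phi$, then $P$. Since $|(T\setminus P)\cup\Phi|\le t\le m/2$, Lemma 1 gives

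$$\Pr(T\text{ is bad})\le\frac{\binom m{t-s}}{\binom mt}\,99^t\,2^s\,W^2\le99^t\left[\frac{4t}m\Big(\frac{12m}s\Big)^{1/2}\right]^s.$$

Using $t\le Lq\le5Ls$ and $m/q\ge\exp(110L)$, this is at most

$$\left[99^{5L}\cdot31L\,(q/m)^{1/2}\right]^s\le\left[\exp(27L)(q/m)^{1/2}\right]^s\le(q/m)^{s/4}\le(q/m)^{q/20}.$$

*b) A set that is not bad satisfies (3).* Take $v\in V$ and $|\Phi|\le q/20\le s/4$. We may assume that $\Phi\cap T=\emptyset$. Put $r=\|v_{(T\cup\Phi)^c}\|_1$. Rank the indices of $T$ by decreasing $|v_i|$. Let $u_j$ be the magnitude of rank $js$, with $u_j=0$ if $js>t$. We claim that

$$u_{j+1}\le\max(u_j/3,\ 16r/s)\qquad(j\ge1). \tag{11}$$

Suppose not, and let $P$ consist of the ranks $js+1,\dots,(j+1)s$. Put $z=v_P/u_{j+1}$ and $w=-v_{(T\setminus P)\cup\Phi}/u_{j+1}$. Then $1\le|z_i|\le3$ on $P$, and $\|z-w\|_V\le r/u_{j+1}<s/16$. So $T$ is bad, a contradiction.

By (11), $u_j\le3^{1-j}u_1+16r/s$. Let $H$ consist of $\Phi$ and the first $\min(2s,t)$ ranks of $T$. Then $|H|\le q$ and $su_1\le\|v_H\|_1$. Therefore

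$$\|v_{H^c}\|_1\le r+\sum_{j\ge2,\ js<t}su_j\le r+\frac{su_1}2+\frac{16rt}s\le\frac{\|v_H\|_1}2+81Lr.$$

By (2), $\|v_H\|_1\le\|v_{H^c}\|_1$. It follows that $\|v_{H^c}\|_1\le162Lr$ and $\|v\|_1\le324Lr$. ∎

### B. Lemma 2

The next lemma says that a fixed set $U$, possibly much larger than $q$, can be dropped from the right side of (2) on average. The price is that the set on the left must be small and must contain each index only rarely.

*Lemma 2:* Assume (2) with $0\le\rho\le1$. Let $B=2^b$ for an integer $b\ge1$, let $K\ge B$ be an integer, and put $p=K^{-20b}$. Fix $U\subseteq[m]$ with $|U|\le Kq$. Let $(v,M,\Phi)$ be a random triple, taking finitely many values, such that

$$v\in V,\qquad\|v\|_1\le B,\qquad|M\cup\Phi|\le pq,\qquad\Pr(i\in M)\le p\ \text{ for every }i.$$

Then

$$\mathbb E\|v_M\|_1\le\rho\,\mathbb E\|v_{(U\cup M\cup\Phi)^c}\|_1+6/B.$$

*Proof:* Write $a=\mathbb E\|v_M\|_1$, $r=\mathbb E\|v_{(U\cup M\cup\Phi)^c}\|_1$ and $\mu_i=\mathbb E|v_i|$. Then $\sum_i\mu_i\le B$. For $\lambda\ge1$ define

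$$Q(\lambda)=\{i\in U\setminus(M\cup\Phi):|v_i|>\lambda\mu_i\},\qquad f(\lambda)=\mathbb E\|v_{Q(\lambda)}\|_1.$$

The function $f$ is nonincreasing with values in $[0,B]$. Markov's inequality gives $\Pr(i\in Q(\lambda))\le1/\lambda$.

Fix $j\in\{0,\dots,2b\}$, and put $\lambda'=K^{7j}$, $\lambda=K^{7j+7}$ and $N=B^4\lambda'$. Then

$$N(p+K/\lambda)\le B^4K^{-6b}+B^4K^{-6}\le2B^{-2}. \tag{12}$$

Take independent copies $(v^l,M^l,\Phi^l)$, $l=1,\dots,N$, with corresponding sets $Q^l(\cdot)$. Take uniform signs $\sigma_l$, independent of each other and of the copies. Define

$$w=\sum_l\sigma_lv^l\in V,\qquad G^l=M^l\cup Q^l(\lambda),\qquad H=\bigcup_l(G^l\cup\Phi^l).$$

By (12), $\mathbb E|H|\le2B^{-2}q$, so $\Pr(|H|>q)\le2B^{-2}$. We apply (2) when $|H|\le q$ and use $\|w\|_1\le NB$ otherwise. This gives

$$\mathbb E\|w_H\|_1\le\rho\,\mathbb E\|w_{H^c}\|_1+2N/B. \tag{13}$$

*a) The mass on $H$ survives.* The set $H$ does not depend on the signs, and $\mathbb E_\sigma|w_i|\ge\max_l|v_i^l|$. We count only those indices that belong to exactly one $G^l$. For fixed $i$ and $l$, the event that $i$ lies in some other $G^{l'}$ is independent of the $l$th copy. Its probability is at most $N(p+1/\lambda)\le2B^{-2}$. Since $\mathbb E\|v^l_{G^l}\|_1=a+f(\lambda)\le B$, we get

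$$\mathbb E\|w_H\|_1\ge N(1-2B^{-2})\big(a+f(\lambda)\big)\ge N\big(a+f(\lambda)-2/B\big). \tag{14}$$

*b) The bounded part on $U$ cancels.* For each $l$, the set $H^c$ is covered by the three disjoint sets

$$(U\cup M^l\cup\Phi^l)^c,\qquad Q^l(\lambda')\setminus Q^l(\lambda),\qquad U\setminus\big(M^l\cup\Phi^l\cup Q^l(\lambda')\big).$$

The restrictions of $v^l$ to the first two have expected norms $r$ and $f(\lambda')-f(\lambda)$. Let $z^l$ be its restriction to the third. Then $|z_i^l|\le\lambda'\mu_i$, so $\mathbb E(z_i^l)^2\le\lambda'\mu_i^2$. Hence

$$\mathbb E\Big\|\sum_l\sigma_lz^l\Big\|_1\le\sum_i\sqrt{N\lambda'}\,\mu_i\le N/B.$$

By the triangle inequality,

$$\mathbb E\|w_{H^c}\|_1\le N\big(r+f(\lambda')-f(\lambda)+1/B\big). \tag{15}$$

*c) Iteration over scales.* Combining (13)–(15) and using $\rho\le1$ gives

$$f(K^{7j})\ge2f(K^{7j+7})+(a-\rho r)-5/B\qquad(j=0,\dots,2b).$$

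If $a-\rho r>6/B$, these inequalities imply $f(1)\ge(2^{2b+1}-1)/B>B$, which is impossible. ∎

### C. Proof of Theorem 2

By (6) and Theorem 1, (3) fails with probability at most $q/m\le\kappa\le\varepsilon/2$. Let $\beta$ be the probability that $T$ satisfies (3) but violates (7). It remains to prove that $\beta\le\varepsilon/2$.

For each such $T$, fix a violating triple $(v,M,\Phi)$, scaled so that $\|v_M\|_1=1$. Since $\delta\le1/20$, (3) applies to this $\Phi$, and

$$\|v_{(T\cup\Phi)^c}\|_1<\frac1{1-\gamma},\qquad\|v\|_1\le648L\le B. \tag{16}$$

For every other $T$, put $v=0$ and $M=\Phi=\emptyset$. The triple is now a function of $T$, and $\mathbb E\|v_M\|_1=\beta$.

*a) Nested random sets.* Let $K_1=B$ and $K_{j+1}=K_j^{22b}$, and write $K_*=K_{J+1}$. Then $\delta=K_*^{-3}$, so $K_*q\le m$ by (6). Realize $T$ as the first $t$ elements of a uniformly random ordering of $[m]$, and let $U_j$ be the first $K_jq$ elements. Thus

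$$T\subseteq U_1\subseteq\dots\subseteq U_{J+1}.$$

Let $\mathcal F_j$ be the σ-field generated by $U_j,\dots,U_{J+1}$. Put $R_{J+2}=\emptyset$, and for $j=J+1,\dots,1$ define

$$R_j=R_{j+1}\cup\{i:\Pr(i\in M\mid\mathcal F_j)>1/K_*\}.$$

The set $R_j$ is $\mathcal F_j$-measurable. Since $|M|\le\delta q$, each step adds at most $K_*\delta q$ indices, so $|R_j|\le(J+1)K_*\delta q$.

The sets $R_j\setminus R_{j+1}$ are disjoint. Hence there is a nonrandom $j\in\{1,\dots,J\}$ with $\mathbb E\|v_{M\cap(R_j\setminus R_{j+1})}\|_1\le\beta/J$. Fix this $j$ and put

$$R=R_{j+1},\qquad U=U_j\setminus R,\qquad M'=M\setminus(R_j\setminus R),\qquad\Phi'=\Phi\cup R.$$

Then

$$\mathbb E\|v_{M'}\|_1\ge(1-\gamma/2)\beta,\qquad T\cup\Phi\subseteq U\cup\Phi'. \tag{17}$$

*b) The hypotheses of Lemma 2.* Let $\mathcal G$ be generated by $\mathcal F_{j+1}$ and $U$, so that $\mathcal G\subseteq\mathcal F_j$. We apply Lemma 2 to $(v,M',\Phi')$ conditionally on $\mathcal G$, with $K=K_j$ and $p=K_j^{-20b}\ge1/K_*$. Under this conditioning $U$ and $R$ are fixed, and $|U|\le K_jq$. Since $J+3\le B\le K_*$,

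$$|M'\cup\Phi'|\le(J+3)K_*\delta q\le q/K_*\le pq.$$

It remains to bound $\Pr(i\in M'\mid\mathcal G)$. For $i\notin R$, membership in $M'$ requires $i\notin R_j$. Therefore

$$\Pr(i\in M'\mid\mathcal G)=\mathbb E\big[\mathbf 1\{i\notin R_j\}\Pr(i\in M\mid\mathcal F_j)\ \big|\ \mathcal G\big]\le1/K_*\le p.$$

For $i\in R$, we use $M'\subseteq U_j$. Given $\mathcal F_{j+1}$, the set $U_j$ is a uniform $K_jq$-subset of $U_{j+1}$. Given $\mathcal G$, the set $U_j\cap R$ is therefore a uniform subset of $U_{j+1}\cap R$ of the known size $K_jq-|U|$. Thus

$$\Pr(i\in M'\mid\mathcal G)\le X:=\frac{|U_j\cap R|}{|U_{j+1}\cap R|},$$

where $X=0$ if the denominator vanishes. The variable $X$ is $\mathcal G$-measurable. Conditioning on $\mathcal F_{j+1}$ shows that $\mathbb EX\le K_j/K_{j+1}$. Hence $\Pr(X>p)\le K_j^{1-2b}\le1/B$.

*c) Conclusion.* On the event $X\le p$, apply Lemma 2 with $\rho=1-2\gamma$. On its complement, use $\|v_{M'}\|_1\le1$. Taking expectations and using (16) and (17), we get

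$$\Big(1-\frac\gamma2\Big)\beta\le\frac{1-2\gamma}{1-\gamma}\,\beta+\frac7B\le(1-\gamma)\beta+\frac7B.$$

Therefore $\beta\le14/(\gamma B)\le\varepsilon/2$. ∎

### D. Proof of Theorem 4

We use two published facts about expanders [14], [15, Ch. 13].

- There is an absolute constant $C_0\ge1$ with the following property. For $m\ge4q$, there is an $r\times m$ zero-one matrix $F$ with $r\le C_0q\log(m/q)$ and the same number $d\ge1$ of ones in each column, such that any $j\le2q$ columns together have ones in at least $0.9\,dj$ rows.
- If this expansion property holds with $1-\theta$ in place of $0.9$, where $\theta<1/6$, then $\|v_H\|_1\le\frac{2\theta}{1-2\theta}\|v\|_1$ for all $v\in\ker F$ and $|H|\le q$.

For $C$ large, $m\ge Cq$ implies $r<m$. Let the columns of $A$ be a basis of $\ker F$. The second fact with $\theta=0.1$ gives $c_q(A)\ge\frac34$. Also $m-n\le r$, and expansion of $2q$ columns gives $r\ge qd$.

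No decoder corrects two distinct vectors $e,e'$ with $e-e'\in V$. Indeed, if $e-e'=Ag$ with $g\ne0$, then $Ax+e=A(x+g)+e'$.

*a)* Take $C\ge C_0$. Then $|T|>m-n$, so some nonzero $v\in V$ is supported in $T$. Hence $A_{T^c}$ is rank deficient. Let $e$ have the entries $4,4^2,\dots,4^{|T|}$ on $T$ and zeros elsewhere. For small $\zeta>0$, both $e$ and $e+\zeta v$ are $1$-dispersed with support $T$, and no decoder corrects both.

*b)* The vector $Fe(T)$ has $r$ nonnegative integer entries whose sum is at most $dt2^h\le rL2^h$. The number of such vectors is at most

$$\binom{\lfloor rL2^h\rfloor+r}{r}\le(6L2^h)^r\le(m/q)^{C_0q\log(6L2^h)}.$$

For $C$ large enough, $L\ge C$ and $h\le L/C$ imply $C_0\log(6L2^h)\le L/4$. So $Fe(T)$ takes at most $(m/q)^{t/4}$ values. A decoder corrects at most one $e(T)$ for each value. On the other hand, $L\le\sqrt{m/q}$ gives $\binom mt\ge(m/t)^t\ge(m/q)^{t/2}$. Dividing proves the claim.

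*c)* Take $C\ge8$. Let the two columns of $A'$ be the indicators of $T=\{1,\dots,4q\}$ and of its complement. Every vector in the range of $A'$ attains its largest magnitude at least $4q$ times, so $c_q(A')\ge\frac34$. The first column is supported in $T$, and the argument of a) applies. ∎
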